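\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\lmp}{\bm{p}_{\cdot|s}}
\newcommand{\lmq}{\bm{q}_{\cdot|s}}
\newcommand{\truep}{\bm{p}^*_{\cdot|s}}
\newcommand{\smp}{\bm{p}_{f(s)}}
\newcommand{\pL}{p_{L}}
\newcommand{\pT}{p_{\gT}}
\newcommand{\lxent}{\ell_{\mathrm{xent}}}
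\newcommand{\lxents}{\ell_{\mathrm{xent},s}}
\newcommand{\lclf}{\ell_{\gT}}

\title{A Short Proof That Language Models\\ Help Solve Natural Downstream Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained to predict the next word often provide good features for linear classification. Saunshi, Malladi and Arora explained this for \emph{natural} tasks: a model whose cross-entropy is within $\epsilon$ of optimal has task loss at most $\tau+\sqrt{2B^2\epsilon/\gamma}$, where $\tau$ and $B$ describe the task and $\gamma$ measures distribution shift. Their proof uses Pinsker's inequality for arbitrary models and a separate second-order analysis for softmax models. We consider two questions: (1) Can one argument cover both cases? (2) How little analysis does it need? For (1), we compare the model with a single competitor, obtained by adding a multiple of the task's classifier to the logits. For (2), we bound the competitor's cross-entropy using a scalar inequality of Delyon that is verified by one differentiation. The resulting proof is self-contained, takes about a page, and recovers both theorems with their original constants and refined shift coefficients.
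\end{abstract}

\section{Introduction}\label{sec:intro}

Pretraining on next word prediction produces representations that are useful far beyond that objective. \citet{saunshi2021} gave a mathematical account of this for text classification. They call a task natural if a bounded linear function of the true next word distribution solves it, and they prove that a model with excess cross-entropy $\epsilon$ loses only $\mathcal{O}(\sqrt{\epsilon})$ on such a task. Their strongest result concerns $d$-dimensional softmax models. There $\epsilon$ is measured against the best model with the same word embeddings, which may itself be far from the truth.

The softmax result does not follow by applying Pinsker's inequality to the model and the truth, since the two need not be close. The original proof therefore develops a softmax analogue of that inequality. It computes the gradient and Hessian of the log partition function, recognizes the Hessian as a covariance, and applies Taylor's theorem. This suggests two questions: \emph{(a) is there a common reason why the guarantee holds for arbitrary models and for softmax models? (b) can the exact constant be obtained without quoting Pinsker's inequality and without differentiating the partition function?}

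The answer to both is yes. Suppose that, on some context, the task's classifier gives scores to the truth and to the model that differ by $\delta$. Adding $\delta/B^2$ times the classifier to the logits then lowers the cross-entropy on that context by at least $\delta^2/(2B^2)$. In the softmax setting the result is again a softmax model with the same embeddings. Since an $\epsilon$-optimal model can be improved by at most $\epsilon$, the mean of $\delta^2$ is at most $2B^2\epsilon$.

Sections~\ref{sec:setting} and~\ref{sec:tasks} recall the setting. Section~\ref{sec:guarantees} states the two main theorems of \citet{saunshi2021}, under their original numbers, and proves them in full from one lemma. Section~\ref{sec:extensions} obtains their strengthened versions by changing one line, and shows that the constant $2$ cannot be lowered.

\subsection{Related work}

\textbf{Guarantees for downstream tasks:}
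The framework and Theorems~\ref{thm:arbitrary}, \ref{thm:softmax} and~\ref{thm:refined} are due to \citet{saunshi2021}. Later analyses of pretraining \citep{wei2021,wu2023,wang2026} work under different assumptions. We know of no later proof of these theorems, so our baseline is the original one, which runs through Lemmas E.2--E.10 of that paper. We keep its passage from squared score error to task loss. We replace its two bounds on the score error, which rest on Pinsker's inequality, the softmax analogue and a smoothness lemma, by Lemma~\ref{lem:reweight}. In the softmax case, our competitor is the point at which their smoothness lemma evaluates its Taylor expansion.

\textbf{Improving a model by reweighting:}
It is known that a statistic on which a model errs can be used to lower its loss. The closest statement to Lemma~\ref{lem:reweight} is Lemma~4.3 of \citet{braverman2020}, which gives the same gain at the optimal step size, in terms of a variance bound over all reweighted models. \citet[Lemma~1]{alvarez2022} take an explicit step and use a pointwise bound on the exponential, as we do. In our normalization their gain is $\delta^2/(8B^2)$, which would put $8$ in place of $2$ in the theorems. \citet{blasiok2023} use the same principle to relate proper losses to calibration.

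\textbf{Relevant inequalities:}
Inequality~\eqref{eqn:scalar} is due to \citet{delyon2009}. Its consequence~\eqref{eqn:Z} is the lemma of \citet{hoeffding1963}, and deriving Pinsker's inequality from that lemma is a textbook argument \citep[Theorem~4.19]{boucheron2013}. We claim none of these ingredients as new, and we prove each one that we use. Our contribution is to combine them into a single elementary proof of the downstream guarantees.

\section{Language modeling and optimal cross-entropy}\label{sec:setting}

Let $\gS$ be a discrete set of contexts and $\gW$ a vocabulary of $V$ words. We identify distributions on $\gW$ with vectors in $\R^V$. Contexts in the corpus are drawn from $\pL$, and the word after $s$ is drawn from $\truep$. A language model is any family $\{\lmp\}_{s\in\gS}$ of distributions on $\gW$. Logarithms are natural.

\subsection{Cross-entropy}

The cross-entropy on one context and on the whole corpus are
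\[
\lxents(\vp)=\E_{w\sim\truep}[-\log\vp(w)]\in[0,\infty],
\qquad
\lxent(\{\lmp\})=\E_{s\sim\pL}[\lxents(\lmp)].
\]
Put $\lxent^*=\lxent(\{\truep\})$, which is finite. No language model has smaller cross-entropy, because $\log x\le x-1$ gives $\lxents(\truep)-\lxents(\vp)\le\E_{w\sim\truep}[\vp(w)/\truep(w)-1]\le0$.

\subsection{Softmax models}

Fix word embeddings $\phi_w\in\R^d$, the columns of $\Phi\in\R^{d\times V}$. Each $\theta\in\R^d$ defines a distribution $\vp_\theta(w)\propto e^{\theta^\top\phi_w}$, and each feature map $f:\gS\to\R^d$ defines the model $\{\smp\}$. Write
\[
\lxent(f,\Phi)=\lxent(\{\smp\}),
\qquad
\lxent^*(\Phi)=\E_{s\sim\pL}\Big[\inf_{\theta\in\R^d}\lxents(\vp_\theta)\Big]\le\log V.
\]
Every $f$ satisfies $\lxent(f,\Phi)\ge\lxent^*(\Phi)$, whether or not the infimum is attained. The only other property of softmax that we need is
\begin{equation}\label{eqn:closure}
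\vp_{\theta+t\lambda}(w)\;\propto\;\vp_\theta(w)\,e^{t\vv(w)}
\qquad\text{for } \vv=\Phi^\top\lambda,\ \lambda\in\R^d,\ t\in\R.
\end{equation}

\section{Natural classification tasks}\label{sec:tasks}

A task $\gT$ is a distribution $\pT$ on $\gS\times\{\pm1\}$; we also write $\pT$ for its marginal on $\gS$. Fix a loss $\ell(\hat y,y)$ that is $1$-Lipschitz in $\hat y$, such as the hinge or logistic loss. For features $g:\gS\to\R^D$, let
\[
\lclf(g,\vv)=\E_{(s,y)\sim\pT}[\ell(\vv^\top g(s),y)],
\qquad
\lclf(g)=\inf_{\vv\in\R^D}\lclf(g,\vv).
\]

\begin{definition}
The task $\gT$ is $(\tau,B)$-natural if some $\vv\in\R^V$ with $\|\vv\|_\infty\le B$ has $\lclf(\{\truep\},\vv)\le\tau$. It is $(\tau,B)$-natural w.r.t.\ $\Phi$ if such a $\vv$ can be chosen of the form $\Phi^\top\lambda$. We call $\vv$ a witness.
\end{definition}

We use two kinds of features: the probabilities $\lmp$ and the \emph{conditional mean features} $\Phi\lmp$. Since $\lambda^\top\Phi\lmp=(\Phi^\top\lambda)^\top\lmp$, we have
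\begin{equation}\label{eqn:features}
\lclf(\{\Phi\lmp\},\lambda)=\lclf(\{\lmp\},\Phi^\top\lambda),
\qquad\text{and so}\qquad
\lclf(\{\lmp\})\le\lclf(\{\Phi\lmp\}).
\end{equation}

\section{Guarantees on natural tasks}\label{sec:guarantees}

Let $\gamma(\pT)$ be the largest $\gamma\in[0,1]$ such that $\pL(s)\ge\gamma\,\pT(s)$ for all $s$. The bounds below are vacuous when $\gamma(\pT)=0$, so we take it to be positive. We also take $B>0$, since for $B=0$ the zero classifier has loss at most $\tau$ on any features.

\subsection{Arbitrary language models}

\begin{theorem}\label{thm:arbitrary}
If $\lxent(\{\lmp\})\le\lxent^*+\epsilon$ and $\gT$ is $(\tau,B)$-natural, then
\[
\lclf(\{\lmp\})\le\tau+\sqrt{2B^2\epsilon/\gamma(\pT)}.
\]
\end{theorem}

The witness plays two roles in the proof. It is the downstream classifier, and it is the direction in which we try to improve the language model.

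\begin{proof}
Let $\vv$ be a witness. Define its score error and a competing language model by
\[
\delta(s)=\vv^\top(\truep-\lmp),
\qquad
\lmq(w)\propto\lmp(w)\,e^{\delta(s)\vv(w)/B^2}.
\]
By Lemma~\ref{lem:reweight} below, $\lxents(\lmq)\le\lxents(\lmp)-\delta(s)^2/(2B^2)$. Averaging over $s\sim\pL$ and using $\lxent(\{\lmq\})\ge\lxent^*$ gives
\begin{equation}\label{eqn:budget}
\frac{\E_{\pL}[\delta^2]}{2B^2}\le\lxent(\{\lmp\})-\lxent(\{\lmq\})\le\epsilon.
\end{equation}
As $\lclf(\{\truep\},\vv)\le\tau$, it follows that
\begin{align}
\lclf(\{\lmp\},\vv)-\tau
&\le\E_{\pT}[|\delta|]\le\sqrt{\E_{\pT}[\delta^2]}
&&\text{\ldots\ $\ell$ is $1$-Lipschitz; Cauchy--Schwarz}\nonumber\\
&\le\sqrt{\E_{\pL}[\delta^2]/\gamma(\pT)}
&&\text{\ldots\ $\gamma(\pT)\,\pT\le\pL$}\label{eqn:transfer}\\
&\le\sqrt{2B^2\epsilon/\gamma(\pT)}
&&\text{\ldots\ by \eqref{eqn:budget}.}\label{eqn:final}
\end{align}
Finally, $\lclf(\{\lmp\})\le\lclf(\{\lmp\},\vv)$.
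\end{proof}

\subsection{Softmax language models}

The next theorem only asks the model to be nearly optimal among softmax models with embeddings $\Phi$. The same proof works, because the competitor is one of these models.

\begin{theorem}\label{thm:softmax}
If $\lxent(f,\Phi)\le\lxent^*(\Phi)+\epsilon$ and $\gT$ is $(\tau,B)$-natural w.r.t.\ $\Phi$, then
\[
\lclf(\{\smp\})\le\lclf(\{\Phi\smp\})\le\tau+\sqrt{2B^2\epsilon/\gamma(\pT)}.
\]
\end{theorem}

\begin{proof}
Take $\lmp=\smp$ and a witness $\vv=\Phi^\top\lambda$ in the previous proof. By \eqref{eqn:closure}, $\{\lmq\}$ is the softmax model with features $f(s)+\delta(s)\lambda/B^2$, so $\lxent(\{\lmq\})\ge\lxent^*(\Phi)$. Thus \eqref{eqn:budget} holds again, and with it \eqref{eqn:final}. Now apply \eqref{eqn:features}.
\end{proof}

\subsection{Reweighting lowers the cross-entropy}

\begin{lemma}\label{lem:reweight}
Let $s\in\gS$, let $\vp$ be a distribution on $\gW$, and let $\|\vv\|_\infty\le B$. Put $\delta=\vv^\top(\truep-\vp)$ and $t=\delta/B^2$. Then the distribution $\vq(w)\propto\vp(w)e^{t\vv(w)}$ satisfies
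\[
\lxents(\vq)\le\lxents(\vp)-\frac{\delta^2}{2B^2}.
\]
\end{lemma}

\begin{proof}
The function $(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative $(x^3/9)\,e^{x^2/6-x}$, so it is smallest at $x=0$, where it equals $1$. Hence
\begin{equation}\label{eqn:scalar}
e^x\le e^{x^2/6}\,(1+x+x^2/3)\qquad\text{for all }x\in\R.
\end{equation}
Set $x=t\vv(w)$. Both factors on the right are positive, so we may replace $x^2$ by its upper bound $t^2B^2$. Averaging over $w\sim\vp$ and then using $1+z\le e^z$, we get
\begin{equation}\label{eqn:Z}
Z:=\E_{w\sim\vp}\big[e^{t\vv(w)}\big]
\le e^{t^2B^2/6}\,\big(1+t\,\vv^\top\vp+t^2B^2/3\big)
\le e^{t\,\vv^\top\vp+t^2B^2/2}.
\end{equation}
Since $\vq(w)=\vp(w)e^{t\vv(w)}/Z$, we conclude (also when $\lxents(\vp)=\infty$) that
\[
\lxents(\vq)=\lxents(\vp)-t\,\vv^\top\truep+\log Z
\le\lxents(\vp)-t\delta+\frac{t^2B^2}{2}
=\lxents(\vp)-\frac{\delta^2}{2B^2}.\qedhere
\]
\end{proof}

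This completes the proof of both theorems. Inequality~\eqref{eqn:scalar} is useful here because, once $x^2$ is bounded, its right side is affine in $\vv(w)$. Averaging it therefore involves only the score $\vv^\top\vp$, and the exact constant comes from $\frac16+\frac13=\frac12$.

\section{Extensions}\label{sec:extensions}

\subsection{Refined coefficients for distribution shift}

\citet[Theorems 5.1 and B.1]{saunshi2021} strengthen their bounds using coefficients that depend on the model's errors $\Delta(s)=\lmp-\truep$. For $g=\Delta$ or $g=\Phi\Delta$, define
\begin{equation}\label{eqn:gamma}
\gamma(\pT;g)=\sup\Big\{\gamma\ge0:\ \gamma\,\E_{\pT}[(\vu^\top g)^2]\le\E_{\pL}[(\vu^\top g)^2]\ \text{ for all }\vu\Big\}\ \ge\ \gamma(\pT).
\end{equation}
They write this number as $\|\Sigma_L^{-1/2}\Sigma_{\gT}\Sigma_L^{-1/2}\|_2^{-1}$, where $\Sigma_L=\E_{\pL}[gg^\top]$ and $\Sigma_{\gT}=\E_{\pT}[gg^\top]$. The substitution $\vu=\Sigma_L^{-1/2}\bm{z}$ shows that the two expressions agree.\footnote{If $\Sigma_L$ is singular, as it always is for $g=\Delta$, we read the inverse on the range of $\Sigma_L$. This makes sense when that range contains the range of $\Sigma_{\gT}$, and the same substitution then applies. Otherwise the coefficient is $0$ and the bound is vacuous.}

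\begin{theorem}\label{thm:refined}
Theorem~\ref{thm:arbitrary} holds with $\gamma(\pT;\Delta)$ in place of $\gamma(\pT)$, and Theorem~\ref{thm:softmax} holds with $\gamma(\pT;\Phi\Delta)$ in place of $\gamma(\pT)$. Moreover, if $\lxent(\{\lmp\})\le\lxent^*+\epsilon$ and $\gT$ is $(\tau,B)$-natural w.r.t.\ $\Phi$, then
\[
\lclf(\{\lmp\})\le\lclf(\{\Phi\lmp\})\le\tau+\sqrt{2B^2\epsilon/\gamma(\pT;\Phi\Delta)}.
\]
\end{theorem}

\begin{proof}
The coefficient enters only in step~\eqref{eqn:transfer}. We have $\delta=-\vv^\top\Delta$, and also $\delta=-\lambda^\top\Phi\Delta$ when $\vv=\Phi^\top\lambda$. So that step holds for the new coefficients by taking $\vu=\vv$ or $\vu=\lambda$ in \eqref{eqn:gamma}. The claims about $\{\Phi\lmp\}$ follow from \eqref{eqn:features} as before.
\end{proof}

\subsection{The constant is optimal}

No other argument can lower the constant in the theorems as they are stated.

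\begin{prop}\label{prop:tight}
Fix $B>0$, $\gamma\in(0,1]$ and $0<c<2$. With the hinge loss and $\gamma(\pT)=\gamma$, both Theorem~\ref{thm:arbitrary} and Theorem~\ref{thm:softmax} become false if $2B^2\epsilon$ is replaced by $cB^2\epsilon$.
\end{prop}

The example, given in Appendix~\ref{asec:tight}, has two words and three contexts. Its value of $\tau$ is close to $1$, so it does not rule out better bounds for small $\tau$.

\section{Conclusions and future work}

The guarantees for arbitrary and for softmax language models have the same cause: an error in the task's score can be turned into a reduction of the cross-entropy. The proof uses $\epsilon$-optimality against only one competitor, so $\epsilon$ may be replaced by the amount by which that competitor improves on the model. The competitor depends on $\truep$, however, and a given architecture may be unable to express it. It would be useful to know when near-optimality within a realistic architecture is enough. Like the original analysis, ours controls the features $\Phi\smp$, and it does not explain why $f(s)$ itself tends to perform better in practice.

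\appendix

\section{Proof of Proposition~\ref{prop:tight}}\label{asec:tight}

\begin{proof}
Let $\gW=\{\pm1\}$, $d=1$, $\phi_w=w$ and $\gS=\{-1,0,1\}$. For $0<a<\min\{1,1/B\}$, set $\truep(w)=(1+asw)/2$. The task draws $s$ uniformly from $\{\pm1\}$ and has label $y=s$. The corpus has $\pL(1)=\pL(-1)=\gamma/2$ and $\pL(0)=1-\gamma$, so $\gamma(\pT)=\gamma$. The classifier $\vv=B\Phi^\top$ has score $\vv^\top\truep=Bas$. Hence the task is $(\tau,B)$-natural w.r.t.\ $\Phi$ with $\tau=1-Ba$.

Take $f\equiv0$, which predicts the uniform distribution on every context. Any linear classifier on $\smp$ or $\Phi\smp$ outputs a constant $z$, so its loss is $\frac12(1-z)_++\frac12(1+z)_+\ge1=\tau+Ba$. On the other hand, $\truep=\vp_\theta$ when $\tanh\theta=as$, so $\lxent^*(\Phi)=\lxent^*$. The hypotheses of both theorems therefore hold with
\[
\epsilon=\gamma\Big(\frac{1+a}{2}\log(1+a)+\frac{1-a}{2}\log(1-a)\Big)=\gamma\Big(\frac{a^2}{2}+\mathcal{O}(a^4)\Big).
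\]
Thus $\sqrt{cB^2\epsilon/\gamma}=Ba\sqrt{c/2}\,(1+\mathcal{O}(a^2))$, which is less than $Ba$ for small $a$.
\end{proof}

\end{document}
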